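# IMPLIED UTILITY IN DYNAMIC OPTIMIZATION WITH DOMINANCE CONSTRAINTS: A PROOF BY LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Dentcheva and Ruszczyński on implied utility functions in convex stochastic control with a discounted second order dominance constraint. As in their work, the thresholds and the discount sequences range over compact sets, and the necessity part assumes the uniform dominance condition. Given finitely many policies, one of them uniformly dominant, we choose the utility function that minimizes the sum of their squared positive regrets. If a positive regret remained, the regret-weighted average of the policies would be feasible and better than the optimal one. Compactness then provides one utility function for all policies. The proof uses Tonelli's theorem and Helly's selection theorem. It needs no separation, minimax, multiplier or Riesz representation theorem.

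**Key words:** stochastic control, stochastic dominance, utility, Lagrange multipliers, least squares

**2020 Mathematics Subject Classification:** Primary, 90C15, 90C46; Secondary, 60E15, 90C34, 93E20

**1. Introduction.** Dentcheva and Ruszczyński [7] studied the following model of risk-averse control:

$$\max\ \mathbb E\sum_{t=1}^{T+1}G_t(s,v)\tag{1}$$

$$\text{s.t. }\ s_{t+1}=A_ts_t+B_tv_t+e_t,\quad t=1,\dots,T,\tag{2}$$

$$\mathbb E\big(\eta-\langle\rho,G(s,v)\rangle\big)_+\le\mathbb E\big(\eta-\langle\rho,Y\rangle\big)_+\quad\text{for all }\eta\in[a,b],\ \rho\in\mathcal D,\tag{3}$$

$$v_t\in V_t\ \text{ a.s.},\quad t=1,\dots,T.\tag{4}$$

The states $s$ and the controls $v$ produce a sequence of rewards $G=(G_1,\dots,G_{T+1})$, which is compared with a benchmark $Y$ under every discount sequence $\rho\in\mathcal D$. The main result of [7] is that, under a condition of Slater type, constraint (3) can be replaced by an expected utility term in the objective. Static results of this kind are in [6, 9], and the dynamic theory is continued in [8].

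Our aim is to prove this result by simpler means. The proof in [7] treats (3) as a cone constraint in a space of continuous functions. It passes from Slater's condition to a regularity condition, applies the optimality theory in Banach spaces of [2], and identifies the multiplier with a measure by the Riesz theorem. The shortest alternative known to us applies a form of the Hahn–Banach theorem directly, as in ([13], Theorems 3.1 and 4.2). One must then still show that the multiplier of the objective is nonzero, and represent the remaining functional by a measure. We instead minimize a sum of squares over the utility functions themselves, and all these steps disappear. The convex analysis is reduced to one derivative in one real variable.

The devices we use are classical. Sums or integrals of squared positive parts appear in the proofs of the minimax theorem by Brown and von Neumann [3] and Nikaidô [14] (see also [4]). Dax [5] derives Farkas' lemma from a least squares problem over a cone. These are the closest precedents of our argument. Weights proportional to positive regrets are familiar from [12], and the passage from finite families to infinite ones by compactness is as in Fan [11]. Our contribution is to combine these ideas into a direct construction of the implied utility.

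We keep the assumptions of [7]. Let $\{\varnothing,\Omega\}=\mathcal F_1\subset\dots\subset\mathcal F_{T+1}=\mathcal F$ be a filtration on $(\Omega,\mathcal F,P)$, and let $1\le p<\infty$. The vectors $s_t$, $v_t$ and $e_{t-1}$ are $\mathcal F_t$-measurable and $p$-integrable, and $s_1$ is fixed. The matrices $A_t$, $B_t$ are $\mathcal F_t$-measurable and essentially bounded. The sets $V_t$ are closed and convex, and $Y$ is adapted and integrable. The rewards are
$$G_t(s,v)=g_t(s_t,v_t),\quad t\le T,\qquad G_{T+1}(s,v)=g_{T+1}(s_{T+1}),$$
where the $g_t$ are real concave functions with growth of order at most $p$. Finally, $\mathcal D$ is a nonempty compact subset of
$$\{\rho\in\mathbb R^{T+1}:1\ge\rho_1\ge\dots\ge\rho_{T+1}\ge0\}.$$
Compactness of $\mathcal D$ is implicit in [7], where the spaces of functions and measures are defined on compact sets only. We show at the end that it cannot be omitted.

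A pair $z=(s,v)$ satisfying (2) and (4) is called a *policy*. The set of policies is denoted by $Z_0$, and the objective (1) by $f(z)$. We write $x_+=\max(0,x)$, $\Theta=[a,b]\times\mathcal D$ and $\theta=(\eta,\rho)$. The set $\mathcal M_+(\Theta)$ of finite nonnegative Borel measures on $\Theta$ carries the weak topology, that is, the weakest one in which $\lambda\mapsto\int h\,d\lambda$ is continuous for every continuous function $h$ on $\Theta$.

**2. Shortfalls and utility functions for reward sequences.** By the assumptions, $Z_0$ is convex, and each $G_t(z)$ is integrable and concave in $z$ with respect to the almost sure order. In particular, $f$ is finite and concave. Define the slack in (3) by
$$c(z,\theta)=\mathbb E\big(\eta-\langle\rho,Y\rangle\big)_+-\mathbb E\big(\eta-\langle\rho,G(z)\rangle\big)_+ .$$
A policy $z$ is feasible if and only if $c(z,\theta)\ge0$ for all $\theta\in\Theta$.

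The class $\Phi([a,b],\mathcal D)$ of utility functions of [7] consists of the concave nondecreasing functions
$$\varphi_\lambda(x)=-\int_\Theta\big(\eta-\langle\rho,x\rangle\big)_+\,\lambda(d\theta),\qquad \lambda\in\mathcal M_+(\Theta).$$

**Proposition 1.** *The function $c(z,\theta)$ is concave in $z$ and continuous in $\theta$. For all $z\in Z_0$ and $\lambda\in\mathcal M_+(\Theta)$,*
$$\mathbb E\varphi_\lambda(G(z))-\mathbb E\varphi_\lambda(Y)=\int_\Theta c(z,\theta)\,\lambda(d\theta).\tag{5}$$

**Proof.** Since $\rho\ge0$, the expression $\eta-\langle\rho,G(z)\rangle$ is convex in $z$. Taking the positive part and the expectation preserves convexity, so $c(\cdot,\theta)$ is concave.

For an integrable vector $X$, the function $\theta\mapsto\mathbb E(\eta-\langle\rho,X\rangle)_+$ changes by at most $|\eta-\eta'|+\|\rho-\rho'\|\,\mathbb E\|X\|$ between $\theta$ and $\theta'$. It is therefore continuous and bounded on $\Theta$. By Tonelli's theorem, its integral with respect to $\lambda$ equals $-\mathbb E\varphi_\lambda(X)$. It remains to take $X=G(z)$ and $X=Y$. □

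We shall use Helly's selection theorem in the following form.

**(H)** *If $\Theta\subset\mathbb R^n$ is compact and $0\le M<\infty$, then the set $\{\lambda\in\mathcal M_+(\Theta):\lambda(\Theta)\le M\}$ is weakly compact.*

For probability measures, see ([1], Theorem 29.3), which rests on a diagonal argument for distribution functions, and ([10], Theorem 11.3.3) for the metrizability of the weak topology. The set in (H) is the image of the pairs $(m,\pi)$, with $m\in[0,M]$ and $\pi$ a probability measure, under the continuous map $(m,\pi)\mapsto m\pi$.

**3. Optimality conditions. Utility functions of least regret.** For $\varphi\in\Phi([a,b],\mathcal D)$, the auxiliary control problem of [7] is
$$\max_{z\in Z_0}\ L(z,\varphi),\qquad\text{where }\ L(z,\varphi)=f(z)+\mathbb E\varphi(G(z))-\mathbb E\varphi(Y).\tag{6}$$

**Definition 1** ([7]). The *uniform dominance condition* holds if there are $\tilde z\in Z_0$ and $\delta>0$ such that $c(\tilde z,\theta)\ge\delta$ for all $\theta\in\Theta$.

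The following is Theorem 1 of [7], under the assumptions listed in Section 1.

**Theorem 1.** (i) *Suppose that the uniform dominance condition holds and that $\hat z$ solves* (1)–(4). *Then there is $\hat\varphi\in\Phi([a,b],\mathcal D)$ such that $\hat z$ solves* (6) *with $\varphi=\hat\varphi$, and*
$$\mathbb E\hat\varphi(G(\hat z))=\mathbb E\hat\varphi(Y).\tag{7}$$

(ii) *If $\hat z$ solves* (6) *for some $\varphi=\hat\varphi\in\Phi([a,b],\mathcal D)$ and satisfies* (3) *and* (7), *then $\hat z$ solves* (1)–(4).

**Proof.** (i) Define the *regret* for not choosing the policy $z$ by
$$R(z,\lambda)=L(z,\varphi_\lambda)-f(\hat z)=f(z)-f(\hat z)+\int_\Theta c(z,\theta)\,\lambda(d\theta).$$
By Proposition 1, it is concave in $z$, and affine and continuous in $\lambda$. We seek a measure for which no regret is positive. Since
$$R(\tilde z,\lambda)\ge f(\tilde z)-f(\hat z)+\delta\lambda(\Theta),$$
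it follows from (H) that every set $\{\lambda:R(\tilde z,\lambda)\le\alpha\}$, $\alpha\in\mathbb R$, is compact.

Take finitely many policies $z_1,\dots,z_n$, with $z_1=\tilde z$, and put
$$Q(\lambda)=\sum_{i=1}^n\big(R(z_i,\lambda)_+\big)^2,\qquad\lambda\in\mathcal M_+(\Theta).$$
This function is continuous, and $Q(\lambda)\le Q(0)$ implies $R(\tilde z,\lambda)\le\sqrt{Q(0)}$. Hence $Q$ attains its minimum at some $\mu$. We claim that the numbers $w_i=R(z_i,\mu)_+$ all vanish.

For any $\lambda\in\mathcal M_+(\Theta)$, the right derivative of $\tau\mapsto Q((1-\tau)\mu+\tau\lambda)$ at $0$ is nonnegative. As the derivative of $(x_+)^2$ is $2x_+$, this means that
$$\sum_i w_iR(z_i,\lambda)\ \ge\ \sum_i w_iR(z_i,\mu)=\sum_i w_i^2 .$$
If some $w_i$ is positive, then by concavity the policy $\bar z=\sum_i w_iz_i\big/\sum_i w_i$ satisfies
$$R(\bar z,\lambda)>0\quad\text{for all }\lambda\in\mathcal M_+(\Theta).$$
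The choice $\lambda=0$ gives $f(\bar z)>f(\hat z)$. Placing a mass $m$ at a point $\theta$ and letting $m\to\infty$ gives $c(\bar z,\theta)\ge0$. Thus $\bar z$ is feasible and better than $\hat z$, which is impossible. The claim is proved.

Consequently, any finitely many of the closed sets $\{\lambda:R(z,\lambda)\le0\}$, $z\in Z_0$, have a common point. The set with $z=\tilde z$ is compact, so all of them have a common point $\hat\lambda$. For $\hat\varphi=\varphi_{\hat\lambda}$ we obtain
$$L(z,\hat\varphi)\le f(\hat z)\quad\text{for all }z\in Z_0.$$
On the other hand, $L(\hat z,\hat\varphi)\ge f(\hat z)$ by (5), because $\hat z$ is feasible. Hence $L(\hat z,\hat\varphi)=f(\hat z)$, which is (7), and $\hat z$ solves (6).

(ii) The policy $\hat z$ is feasible. For every feasible $z$, relation (5), the optimality of $\hat z$ in (6), and (7) yield in turn
$$f(z)\le L(z,\hat\varphi)\le L(\hat z,\hat\varphi)=f(\hat z).\qquad\square$$

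The proof uses no topology on the policies. It applies without change to any convex set $Z_0$ in a vector space and any map $G$ with concave integrable components. The uniform dominance condition serves only to bound the mass of the measures.

It remains to comment on a set $\mathcal D$ that is not closed. By the continuity of $c(z,\cdot)$, neither (3) nor Definition 1 changes when $\mathcal D$ is replaced by its closure $\overline{\mathcal D}$. Theorem 1 therefore holds with the class $\Phi([a,b],\overline{\mathcal D})$. The closure is needed in part (i), as the following deterministic problem shows.

**Example 1.** Let $T=1$, $s_2=v\in[-1,1]$, $G=(-v,\,1+2s_2)$, $Y=(0,0)$, $[a,b]=[1,2]$ and $\mathcal D=\{(1,r):0<r\le1/4\}$. Then
$$f=1+v,\qquad c=\min\{\eta,\ r-(1-2r)v\}.$$
The feasible controls are those with $v\le0$, so $\hat v=0$ is optimal. The uniform dominance condition holds at $v=-1$ with $\delta=3/4$. At $\hat v$ the slack equals $r>0$ everywhere on $[a,b]\times\mathcal D$, so (5) and (7) force $\hat\varphi=0$. But with $\varphi=0$ the only solution of (6) is $v=1$.
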